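# Stability thresholds for the QICD algorithm in additive quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile iterative coordinate descent (QICD) algorithm replaces each coefficient by a weighted median whose weights are fixed at the current residual signs. We ask for which quantile levels $\tau$ this rule is stable when the columns are B-splines, and find two sharp thresholds. For $1/4<\tau<3/4$, warm-started iterates select the true model in ultra-high dimension and come within $o(n^{-1/2})$ of the oracle estimator. For every $\tau$ outside $[1/4,3/4]$ and every fixed spline basis, there is a correctly specified model in which the iterates, started at the true coefficients, diverge to infinity with probability near one half. For cubic splines with equally spaced knots there is a second threshold, $\tau_*=1/2+\sqrt{4893}/151\approx .9632$, common to all regular designs. Between $1-\tau_*$ and $\tau_*$ one sweep preserves the accuracy of an ideal start, while beyond these levels it destroys uniform consistency. Rescaling the step restores local convergence at every level.

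**Keywords:** Quantile Regression; Coordinate Descent; Splines; Oracle Property; Over-relaxation.

## 1. Introduction

Let $\{y_i,\mathbf z_i\}_{i=1}^n$ be independent copies of a real response $y$ and a covariate vector $\mathbf z\in[0,1]^p$. For a fixed level $\tau\in(0,1)$ we work with the sparse additive model
$$y=g_0(\mathbf z)+\epsilon,\qquad g_0(\mathbf z)=\alpha_0+\sum_{j=1}^q g_{0j}(z_j),\qquad P(\epsilon\le 0\mid \mathbf z)=\tau,\tag{1}$$
where $p$ and $q$ may grow with $n$. Sherwood and Maidman (2022) expanded each component in B-splines, applied a nonconvex group penalty, and showed that the oracle estimator is a local minimizer. For computation they extended the QICD algorithm of Peng and Wang (2015). In their simulations QICD and linear programming had similar prediction errors at $\tau=.5$, but linear programming did better in the setting with $\tau=.9$. This suggests a question: for which $\tau$ does QICD, run on B-splines and started near the oracle estimator, stay near it?

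Wu and Lange (2008) used weighted medians for coordinate descent in median regression. Peng and Wang (2015) treated general $\tau$ and gave a convergence result based on Tseng (2001), whose theory concerns exact coordinate minimization. The closest work to ours is Kim and Basu (2025). They showed by example that the QICD update is not an exact minimization and proposed an exact one, but did not determine the effect of the error on the iterates. Naik and Kundu (2026) studied exact updates at the median under Tseng's regularity assumption. Yi and Huang (2017) and Du et al. (2026) proved convergence after smoothing the loss. The algorithmic oracle property of Fan et al. (2014) requires each convex subproblem to be solved exactly. We know of no earlier statistical guarantee or divergence theorem for the inexact QICD update.

We show that on nonnegative columns QICD is a relaxation method whose relaxation factor depends on the direction of the step. Ordinary over-relaxation converges exactly when the factor lies in $(0,2)$ (Ostrowski, 1954). That criterion does not settle our question, because one of our two factors is always at most one. With a single column the linearized iteration converges at every $\tau$. Instability must therefore come from interaction between columns. We identify two sources, dependence between covariates and the overlap of neighboring splines.

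Our positive results compare a quantile iteration with a weighted least squares iteration, as Lee et al. (2010) did for backfitting, and use a descent argument like that of Beck and Tetruashvili (2013). Our divergent example uses the fact that many short steps dissipate little energy, a device familiar from products of projections (Kopecká and Müller, 2014).

Section 2 describes the algorithm. Section 3 gives the thresholds when the active covariates are known, and Section 4 treats the penalized algorithm. Section 5 concludes, and all proofs are in the Appendix.

## 2. Algorithm

For covariate $j$ let $b_{j,0},\dots,b_{j,J}$ be the B-splines of degree $m\ge1$ on $[0,1]$ with $J-m$ distinct internal knots. They are nonnegative and sum to one. As in Sherwood and Maidman (2022), $b_{j,0}$ is omitted, and $\boldsymbol\Pi(\mathbf z)$ consists of a one followed by the remaining $pJ$ splines. With $\gamma_j$ the coefficients of covariate $j$, the objective is
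$$\frac1n\sum_{i=1}^n\rho_\tau\{y_i-\boldsymbol\Pi(\mathbf z_i)^\top\gamma\}+\sum_{j=1}^p p_{\lambda,a}(\|\gamma_j\|_1),\qquad \rho_\tau(r)=r\{\tau-I(r<0)\}.\tag{2}$$

The local linear approximation (Zou and Li, 2008) gives each coordinate $l$ of group $j$ the weight $\lambda_l=p'_{\lambda,a}(\|\gamma_j\|_1+)$. The intercept has weight zero. Let $x_{il}$ be entry $l$ of $\boldsymbol\Pi(\mathbf z_i)$ and let $r_i$ be the current residuals. QICD replaces $\gamma_l$ by $\gamma_l+u$, where
$$u\in\operatorname*{argmin}_{u}\ \frac1n\sum_{i=1}^n|\tau-I(r_i<0)|\,|r_i-x_{il}u|+\lambda_l|\gamma_l+u|;\tag{3}$$
see Peng and Wang (2015) or equation (2.5) of Kim and Basu (2025). Any minimizer may be used. Sherwood and Maidman write their update as an exact minimization and refer to Peng and Wang for its derivation. Here QICD always means (3), which is exact when $\tau=1/2$.

A *sweep* updates the intercept and then groups $1,\dots,p$, each from left to right. The weights are computed at the start and may be refreshed between sweeps on any schedule. The iterate after $t$ sweeps is $\gamma^{(t)}$.

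Until Section 4 we study the *oracle iteration*, which uses only the $d=qJ+1$ active coordinates and has all $\lambda_l=0$. Let $\mathbf x=\mathbf x(\mathbf z)$ be the active part of $\boldsymbol\Pi(\mathbf z)$, let $e_l$ be a coordinate vector, and define
$$S_l(\gamma)=\frac1n\sum_{i=1}^n x_{il}\{I(y_i<\mathbf x_i^\top\gamma)-\tau\},\qquad \kappa=2\tau-1,\qquad \chi(u)=u+\kappa|u|.$$

**Lemma 1** *Suppose $y$ has a conditional density given $\mathbf z$. With probability one, every step $u$ of the oracle iteration from every $\gamma$ satisfies*
$$\Big|S_l(\gamma)+(1+\kappa\operatorname{sgn}u)\{S_l(\gamma+ue_l)-S_l(\gamma)\}\Big|\le 2d/n.\tag{4}$$
*The expression inside the absolute value is nondecreasing in $u$.*

To interpret (4), suppose $S_l$ were linear with slope $H_{ll}$ and ignore the right side. The step would solve $S_l(\gamma)+H_{ll}\chi(u)=0$, so at $\tau=.9$ a downward step would be five times too long. The loss would change by $-H_{ll}u^2(1/2+\kappa\operatorname{sgn}u)$, which is negative in both directions only for $1/4<\tau<3/4$.

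## 3. Oracle Model

For $\theta\in\mathbb R^d$ write $\|\theta\|_{L_2}^2=E(\mathbf x^\top\theta)^2$ and $\|\theta\|_{\sup}=\sup_{\mathbf z}|\mathbf x(\mathbf z)^\top\theta|$. The oracle estimator $\hat\gamma$ is any minimizer of $\sum_i\rho_\tau(y_i-\mathbf x_i^\top\gamma)$. Its population version $\gamma^*$ minimizes $R(\gamma)=E\{\rho_\tau(y-\mathbf x^\top\gamma)-\rho_\tau(\epsilon)\}$. Constants in the following conditions do not depend on $n$.

**Condition 1** *(Error) The conditional density $f(\cdot\mid\mathbf z)$ of $\epsilon$ is uniformly bounded and uniformly Lipschitz, and $f(0\mid\mathbf z)$ is bounded away from zero.*

**Condition 2** *(Covariates) The active covariates have a joint density on $[0,1]^q$ that lies between two positive constants.*

**Condition 3** *(Splines and model size) The degree is fixed, the knots are quasi-uniform, $q=o(\log n)$, and $d\le n^{1/7-c_0}$ for some $c_0>0$ and all large $n$. Some $\gamma_0$ satisfies $\sup_{\mathbf z}|g_0(\mathbf z)-\mathbf x^\top\gamma_0|=O(\sqrt{d/n})$.*

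These conditions cover the setting of Sherwood and Maidman (2022), where the components have smoothness $r>3$ and $J\asymp(qn)^{1/(2r+1)}$. Condition 3 also holds for a fixed, correctly specified spline model.

**Theorem 2** *Assume Conditions 1–3 and $1/4<\tau<3/4$. Let the start, which may depend on the data, satisfy $\|\gamma^{(0)}-\gamma^*\|_{L_2}=o_P(d^{-1/2})$. There are constants $c,C>0$ such that, with probability tending to one, for all $t\ge0$,*
$$\|\gamma^{(t)}-\hat\gamma\|_{L_2}\le Ce^{-ct/(q^2d)}\|\gamma^{(0)}-\hat\gamma\|_{L_2}+C\frac{q^2d^{7/2}\log n}{n}.\tag{5}$$

The last term is $o(n^{-1/2})$. Thus $O(q^2d\log n)$ sweeps make the computational error negligible relative to the statistical error. The next theorem shows that the quartiles cannot be moved.

**Theorem 3** *Fix $\tau\notin[1/4,3/4]$, a B-spline basis, and an error distribution that satisfies Condition 1 and does not depend on $\mathbf z$. Let $y=\mathbf x^\top\gamma^*+\epsilon$ and $\gamma^{(0)}=\gamma^*$. There is a fixed $q$ for which the following hold.*

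*(1) For some covariate distribution that dominates a positive multiple of the uniform distribution,*
$$\liminf_{n\to\infty}P\big(\|\gamma^{(t)}\|_{L_2}\to\infty\text{ as }t\to\infty\big)\ge .49.$$

*(2) For every $M$ there is a covariate distribution satisfying Condition 2 with*
$$\liminf_{n\to\infty}P\big(\sup_t\|\gamma^{(t)}-\gamma^*\|_{L_2}\ge M\big)\ge .49.$$

In these models $\hat\gamma$ is root-$n$ consistent and asymptotically normal, so the failure is due to the algorithm. The construction uses strongly dependent covariates. Further into the tails no special design is needed.

**Condition 4** *(Cubic splines) The degree is $m=3$, the knots are equally spaced, and $J/\log n\to\infty$. With $f_{z_j}$ the density of $z_j$, the functions $z\mapsto f_{z_j}(z)E\{f(0\mid\mathbf z)\mid z_j=z\}$ are equicontinuous on $[0,1]$ over $j\le q$ and $n$.*

**Theorem 4** *Assume Conditions 1–4 and let $\kappa_*=2\sqrt{4893}/151\approx .9265$. Let $\gamma^{(0)}$ be nonrandom with $\|\gamma^{(0)}-\gamma^*\|_{\sup}=O(\sqrt{J/n})$. There are constants $c,C>0$ such that the following hold with probability tending to one.*

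*(1) If $|2\tau-1|<\kappa_*$, then $\|\gamma^{(t)}-\gamma^*\|_{\sup}\le C^{qt}\sqrt{J\log n/n}$ for any fixed $t\ge1$.*

*(2) If $|2\tau-1|>\kappa_*$, then $\|\gamma^{(1)}-\gamma^*\|_{\sup}\ge c$ and $\|\gamma^{(1)}-\gamma^*\|_{L_2}^2\ge c/J$.*

In part (1) the factor $C^{qt}$ is $n^{o(1)}$. In part (2) the mean squared error $c/J$ should be compared with $O_P(qJ/n)$ for the oracle estimator. Part (2) applies to a single uniform covariate with normal errors. It includes $\tau=.025$ and $.975$, the levels used for a 95% prediction interval. The mechanism is that a long step at one spline provokes a correction at the next and a still longer step at the one after that.

## 4. Variable Selection

We now run (3) on all $p$ covariates. Write $\gamma_A$ and $\gamma_N$ for the active and inactive coefficients.

**Condition 5** *(Penalty and signal) The penalty is SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) with fixed $a$. In addition $\lambda\to0$, $n^{-1/2}J^2\log n=o(\lambda)$, $\log p=o(n\lambda^2)$, and $\min_{j\le q}\|\gamma_j^*\|_1\ge(a+1)\lambda$.*

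These rates follow from those in Theorem 6 of Sherwood and Maidman (2022).

**Theorem 5** *Assume Conditions 1–3 and 5, and $1/4<\tau<3/4$. Suppose*
$$\varrho_n=\|\gamma_A^{(0)}-\hat\gamma\|_{L_2}+\sqrt q\,\|\gamma_N^{(0)}\|_1=o_P\{\lambda/(J\sqrt d)\}.$$
*With probability tending to one, for every $t\ge1$ the nonzero groups of $\gamma^{(t)}$ are exactly $1,\dots,q$, and $\gamma_A^{(t)}$ satisfies (5) with $\varrho_n$ as the initial error.*

The permitted initial error is of larger order than the oracle rate $\sqrt{d/n}$, and the start may contain false positives. The penalty gives no protection against Theorem 4(2). From the start $(\gamma^*,0)$ the active weights vanish, so the active part of the first sweep is that of the oracle iteration. There is, however, a simple repair.

**Corollary 6** *If the step $u$ in (3) is replaced by $\chi(u)$ whenever $\lambda_l=0$, then Theorems 2 and 5 hold for every $\tau\in(0,1)$.*

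## 5. Conclusions

On B-splines, QICD is locally reliable between the quartiles and can diverge at any level outside them. With cubic splines and $\tau$ outside $[1-\tau_*,\tau_*]$, it fails within one sweep for every design satisfying our conditions.

The threshold values themselves are not covered, and our positive results require a warm start. Theorem 4(2) does not say whether later sweeps repair the first one. All results concern update (3) with the uncentered basis of Section 2, and we make no claim about particular software.

## 6. Appendix

The symbols $c$ and $C$ denote positive constants whose values may differ between appearances, and $\|\cdot\|$ is the Euclidean norm. Define
$$\mu_l=Ex_l,\quad H=E\{f(0\mid\mathbf z)\mathbf x\mathbf x^\top\},\quad \bar S=ES=\nabla R,\quad \nu=\frac{d\log n}{n},\quad \sigma_n=\sqrt{\frac{J\log n}{n}}.$$
For quasi-uniform knots, $\int(\sum_s a_sb_{j,s})^2\asymp J^{-1}\sum_s a_s^2$ and $\sup|\sum_s a_sb_{j,s}|\asymp\max_s|a_s|$ (DeVore and Lorentz, 1993, Theorem 5.4.2).

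Under Conditions 1–3 it follows that $H_{ll}\asymp Ex_l^2\asymp\mu_l$, where $\mu_l\asymp1/J$ except for the intercept. Also $J\nu=o(\sqrt{J/n})$. If $\sup_{\mathbf z}|\mathbf x^\top\gamma-g_0|\le\Delta$, then $\nabla^2R(\gamma)$ lies between $(1-C\Delta)H$ and $(1+C\Delta)H$, both entrywise and as a quadratic form.

### 6.1 Proof of Lemma 1

**Proof** Let $I_i=I(r_i<0)$, $I_i'=I(r_i-x_{il}u<0)$ and $w_i=|\tau-I_i|$. If the new residual is nonzero, term $i$ of (3) has derivative
$$w_ix_{il}(2I_i'-1)=x_{il}\{I_i-\tau+2w_i(I_i'-I_i)\}.$$
Since $x_{il}\ge0$, $I_i'\ne I_i$ implies $2w_i=1+\kappa\operatorname{sgn}u$. If the new residual is zero, every subgradient is within $2$ of this expression.

Almost surely no coefficient vector has more than $d$ zero residuals, because any $d+1$ responses have a joint conditional density. The first-order condition now gives (4). Monotonicity holds because $S_l(\gamma+ue_l)$ is nondecreasing in $u$. ∎

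The same count gives $|S_l(\hat\gamma)|\le d/n$. The next three lemmas turn (4) into a local expansion.

**Lemma 7** *Under Conditions 1–3, for all $\theta$,*
$$\sum_{j=1}^q\|\theta_j\|_\infty^2\le CJ\|\theta\|_{L_2}^2,\qquad c\|\theta\|_\infty\le\|\theta\|_{\sup}\le C\sqrt d\,\|\theta\|_{L_2},\qquad \sum_l\mu_l\theta_l^2\le Cd\|\theta\|_{L_2}^2.\tag{6}$$
*Moreover, $\|\gamma^*-\gamma_0\|_{L_2}=O(\sqrt{d/n})$ and $\|\hat\gamma-\gamma^*\|_{L_2}=O_P(\sqrt{d/n})$.*

**Proof** By Condition 2 it suffices to prove (6) for uniform covariates. Then $\|\theta\|_{L_2}^2$ is the squared mean plus the sum of the component variances. If component $j$ has mean $\bar\theta_j$, its centered version has B-spline coefficients $-\bar\theta_j,\theta_{j1}-\bar\theta_j,\dots,\theta_{jJ}-\bar\theta_j$. Its variance is therefore at least $c\|\theta_j\|_\infty^2/J$.

This gives the first inequality. It also bounds $\sum_j\|\theta_j\|_\infty$ and the intercept by $C\sqrt d\|\theta\|_{L_2}$, which gives the other upper bounds. The lower bound follows by evaluating at $\mathbf z=0$ and along each coordinate axis.

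For $\|\theta\|_{L_2}\le c/\sqrt d$, the Hessian bound gives
$$R(\gamma_0+\theta)-R(\gamma_0)\ge c\|\theta\|_{L_2}^2-C\sqrt{d/n}\,\|\theta\|_{L_2}.$$
Convexity gives the claim for $\gamma^*$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of the centered empirical loss difference over $\|\gamma-\gamma^*\|_{L_2}\le\varrho$ by $4\varrho\sqrt{d/n}$. Take $\varrho=M\sqrt{d/n}$, so that the population difference is at least $c\varrho^2$ on the boundary. By Markov's inequality and convexity, $\hat\gamma$ lies in this ball with probability at least $1-C/M$. ∎

**Lemma 8** *Under Condition 1, with probability tending to one, for all $l$, $\gamma$ and $\theta$,*
$$|(S_l-\bar S_l)(\gamma+\theta)-(S_l-\bar S_l)(\gamma)|\le C\sqrt{\mu_l\nu\min(1,\|\theta\|_{\sup})}+C\nu.$$

**Proof** The sets $B_v=\{x_l>v,\ \mathbf x^\top\gamma\le y<\mathbf x^\top\gamma'\}$ are intersections of three half-spaces, so they form a class of VC dimension $O(d)$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives $|P_nB-PB|\le C(\sqrt{\nu PB}+\nu)$ over this class with probability tending to one, where $P_n$ is the empirical measure.

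We have $\int_0^1PB_v\,dv\le C\mu_l\min(1,\|\gamma'-\gamma\|_{\sup})$. Integrate the deviation bound over $v$, apply Jensen's inequality, and repeat with $\gamma$ and $\gamma'$ exchanged. ∎

Bernstein's inequality gives $|S_l(\gamma^*)|\le C\mu_l\sigma_n$ for all $l$ with probability tending to one. Under Conditions 1–3 we work on this event and that of Lemma 8, where for all $\gamma$
$$|S_l(\gamma)|\le C\mu_l(\|\gamma-\gamma^*\|_{\sup}+\sigma_n).\tag{7}$$

**Lemma 9** *For each $\delta>0$ there are $c_\delta\in(0,\delta]$ and $C_\delta$ such that the following hold for large $n$. If $\gamma$ and $\gamma+\theta$ are within $c_\delta$ of $\gamma^*$ in $\|\cdot\|_{\sup}$, then*
$$|S_l(\gamma+\theta)-S_l(\gamma)-(H\theta)_l|\le\delta\mu_l\|\theta\|_{\sup}+C_\delta\nu.\tag{8}$$
*The step from such a $\gamma$ satisfies $|u|\le C(\|\gamma-\gamma^*\|_{\sup}+\sigma_n)$ and*
$$|S_l(\gamma)+H_{ll}\chi(u)|\le\delta\mu_l|u|+C_\delta\nu.\tag{9}$$

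**Proof** By Lemma 7, $\sup_{\mathbf z}|\mathbf x^\top\gamma^*-g_0|\to0$. Hence (8) follows from the Lipschitz property of $f$, Lemma 8 and the arithmetic–geometric mean inequality.

Take $u_\pm=\pm C(\|\gamma-\gamma^*\|_{\sup}+\sigma_n)$ with $C$ large, and decrease $c_\delta$ if necessary. By (7) and (8), the expression in (4) exceeds $2d/n$ at $u_+$ and is below $-2d/n$ at $u_-$. Monotonicity places the step between them. Substituting (8), with $\delta/2$, into (4) gives (9). ∎

### 6.2 Proof of Theorem 2

**Proof** Let $V(\gamma)=R(\gamma)-R(\hat\gamma)-\bar S(\hat\gamma)^\top(\gamma-\hat\gamma)$ and $G=\nabla V$. Fix a small $\delta$. We argue as long as the iterates are in the neighborhood of Lemma 9. In that neighborhood, and one step beyond it, $V(\gamma)\asymp\|\gamma-\hat\gamma\|_{L_2}^2$.

Lemma 8, (6), (9) and $|S_l(\hat\gamma)|\le d/n$ give
$$|G_l(\gamma)+H_{ll}\chi(u)|\le\delta\mu_l|u|+\sqrt{\mu_l}\,\zeta\{V(\gamma)\},\qquad \zeta(V)^2=C(\nu\sqrt{dV}+J\nu^2).\tag{10}$$
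Since $u\chi(u)\ge(1-|\kappa|)u^2$ and $|\kappa|<1/2$, for small $\delta$
$$V(\gamma+ue_l)-V(\gamma)\le-(\tfrac12-|\kappa|)H_{ll}u^2+C\delta\mu_lu^2+\sqrt{\mu_l}\,|u|\zeta\le-c\mu_lu^2+C\zeta^2.\tag{11}$$

Consider the sweep from $\gamma^{(t)}$, with steps $u_l$. Put $V_t=V(\gamma^{(t)})$ and $U=\sum_l\mu_lu_l^2$. Let $V^*$ be the largest value of $V$ in the sweep, and let $Z=d\,\zeta(V^*)^2$. Summing (11) gives $V^*\le V_t+CZ$. Consequently
$$V^*\le2V_t+Cd^3\nu^2,\qquad Z\le C\big(\sqrt{d^3\nu^2V_t}+d^3\nu^2\big),\qquad V_{t+1}\le V_t-cU+CZ.\tag{12}$$
The first bound also holds for any initial part of the sweep.

By (10) and the entrywise Hessian bound,
$$|G_l(\gamma^{(t)})|\le C\sum_{l'}E(x_lx_{l'})|u_{l'}|+\sqrt{\mu_l}\,\zeta(V^*).$$
Since $\sum_{l'}E(x_lx_{l'})\le(q+1)\mu_l$, the Cauchy–Schwarz inequality gives $\sum_lG_l(\gamma^{(t)})^2/\mu_l\le C(q^2U+Z)$. Convexity gives $V_t\le G(\gamma^{(t)})^\top(\gamma^{(t)}-\hat\gamma)$. With the last part of (6), this yields $V_t\le Cd(q^2U+Z)$.

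Set $K=q^2d$. Substitution in (12) gives
$$V_{t+1}\le(1-c/K)V_t+CKd^3\nu^2,\qquad\text{so}\qquad V_t\le e^{-ct/K}V_0+CK^2d^3\nu^2.$$
This bound and (12) show that $V=o_P(1/d)$ uniformly along the path. By (6) and induction over the steps, the path never leaves the neighborhood. Taking square roots gives (5). ∎

### 6.3 Proof of Theorem 3

**Proof** Let $F$ be the error distribution function and put $\psi(v)=\{F(v)-\tau\}/f(0)$. Write $b_s$ for the common basis and $\theta=\gamma-\hat\gamma$. We take $\kappa>1/2$. The other case follows by negating deviations, steps and scores in (4) and replacing $\psi(v)$ by $-\psi(-v)$.

*A scalar cycle.* Let a scalar $v$ with offset $o$ take the step $u$ solving $v+o+\chi(u)=0$. The new value of $v+o$ is $-\kappa|u|$. Thus $v+o$ is multiplied by $\alpha=\kappa/(1+\kappa)<1/2$ if it was nonpositive, and by $-\beta=-\kappa/(1-\kappa)$ otherwise.

Let $b_*=\frac12\max b_1$ and define
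$$u_1^\circ=-b_*,\quad u_2^\circ=\dots=u_q^\circ=\frac{b_*}{q-1},\quad v_0^\circ=-b_*,\quad v_j^\circ=v_{j-1}^\circ+u_j^\circ,\quad o_j=-v_{j-1}^\circ-\chi(u_j^\circ).$$
Then $v_q^\circ=v_0^\circ$, every $o_j\in[0,2b_*]$, and $o_2>\dots>o_q$. Telescoping $(v_j^\circ)^2$ gives $\sum_jv_{j-1}^\circ u_j^\circ=-\frac12\sum_j(u_j^\circ)^2$, so
$$\Gamma=\sum_jo_ju_j^\circ=b_*^2\left(\kappa-\frac12-\frac{\kappa+1/2}{q-1}\right).$$
Fix $q$ with $\Gamma>0$ and $\beta^2\alpha^{q-2}\le1/4$.

For $\varphi\ge0$, the $q$ steps with offsets $\varphi o_1,\dots,\varphi o_q$ return $\varphi v_0^\circ$ to itself. From any start, steps $3,\dots,q$ begin with $v+\varphi o_j\le0$, because the offsets decrease. The composition of the $q$ steps therefore has Lipschitz constant at most $1/4$.

*The design.* Put $B_0=1$ and $B_s=b_s$ for $s\ge1$. Given a small $\delta$, we choose points $\zeta_s$ and weights $w_s\ge1$ such that $N_s=w_sB_s(\zeta_s)$ satisfies
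$$N_1=1,\qquad N_s\ge1/\delta\ \ (s\ne1),\qquad w_{s'}B_s(\zeta_{s'})/N_s\le\delta\ \ (s'\ne s).\tag{13}$$

Proceed in the order $1,2,\dots,J,0$, starting from any $\zeta_1$ with $b_1(\zeta_1)>0$. At index $s$, let $N_s$ be the largest earlier weight divided by $\delta$. Choose $\zeta_s$ with $B_s(\zeta_s)>0$ and $B_{s'}(\zeta_s)\le\delta B_s(\zeta_s)/N_s$ for all earlier $s'$, and set $w_s=N_s/B_s(\zeta_s)$. For $s\ge2$ such a point exists because $b_{s'}/b_s\to0$ at the right end of the support of $b_s$ when $s'<s$. For $s=0$ take $\zeta_0=0$.

Choose $\mathbf z^*$ with $b_1(z_j^*)=o_j$. Let the measure $Q$ put mass $w_s^2$ at $(\zeta_s,\dots,\zeta_s)$, mass $\eta$ at $\mathbf z^*$, and mass $\varepsilon$ uniformly on $[0,1]^q$. Here $0<\eta\le\delta$ and $0<\varepsilon^{1/4}\le\delta\eta$. The covariate distribution is $Q$ normalized.

With $\Sigma=\int\mathbf x\mathbf x^\top dQ$, we have $\sqrt n(\hat\gamma-\gamma^*)\Rightarrow N(0,\sigma^2\Sigma^{-1})$, where $\sigma^2=\tau(1-\tau)Q([0,1]^q)/f(0)^2$ (Koenker, 2005, Theorem 4.1). Lemma 8 and Condition 1 then show that, uniformly in $\theta$, a fixed positive multiple of $S_l(\hat\gamma+\theta)$ equals
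$$\int x_l\,\psi(\mathbf x^\top\theta)\,dQ+o_P(1)\{\min(1,\|\theta\|)+n^{-1/2}\}.\tag{14}$$

*One round.* Define
$$v_s=w_s\,\mathbf x(\zeta_s,\dots,\zeta_s)^\top\theta,\qquad h=\mathbf x(\mathbf z^*)^\top\theta.$$
Let coordinate $l$ have basis index $s$. Set $\tilde o_l=o_j$ if $l=(j,1)$, and $\tilde o_l=0$ otherwise. By (13), a step $u/N_s$ changes $\mathbf v=(v_0,\dots,v_J)$ by $u\{e_s+O(\delta)\}$ and changes $h$ by $u\{\tilde o_l+O(\delta)\}$. The integral in (14), divided by $N_s$, is
$$v_s+\eta\psi(h)\tilde o_l+O\big\{\delta\|\mathbf v\|+\|\mathbf v\|^2+\delta\eta|\psi(h)|+\varepsilon\min(1,\|\theta\|)\big\}.$$
These constants do not depend on $\delta,\eta,\varepsilon$.

Call $q$ sweeps a round. At the start of a round let $\varphi=\eta\psi(h)$ and $D=\|\mathbf v-\varphi v_0^\circ e_1\|$, and suppose
$$h\ge n^{-1/2},\qquad D\le\delta,\qquad \|\theta\|\le\varepsilon^{-3/4}h.\tag{15}$$
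Then $c\eta\min(1,h)\le\varphi\le C\eta$. On one event of probability tending to one, the scaled score is therefore $v_s+\varphi\tilde o_l+O\{\delta(D+\varphi)\}$ after any bounded number of steps with $u=O(D+\varphi)$. By the monotonicity in Lemma 1 and induction through the round, every $u$ is within $O\{\delta(D+\varphi)\}$ of the scalar step for $v_s$ with offset $\varphi\tilde o_l$.

In the scalar system every $v_s$ receives a positive multiple of $q$ steps per round, so the distance to the periodic orbit contracts by $1/4$. Along that orbit $h$ gains $\Gamma\varphi$ per sweep. Using primes for values at the end of the round, we obtain for small $\delta$
$$D'\le D/2+C_0\delta\varphi,\qquad h'\ge h+q\Gamma\varphi-C_0(D+\delta\varphi),\qquad \|\theta'-\theta\|\le C_0(D+\varphi),$$
with $C_0$ independent of $\delta,\eta,\varepsilon$. The first bound includes the change in $\varphi$, which is $O\{\eta(D+\varphi)\}$.

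Put $W=h-(2C_0+2)D$. For a sufficiently small fixed $\delta$ we have $D'\le\delta$, and
$$W'-W\ge D+\Gamma\varphi/2\ge c\|\theta'-\theta\|.$$
For small $\varepsilon$, the conditions
$$W\ge n^{-1/2},\qquad D\le\delta,\qquad \|\theta\|\le\varepsilon^{-3/4}W\tag{16}$$
therefore imply (15) and persist from round to round. Since $W'\ge W+c\eta\min(1,W)$, they force $h\to\infty$. Movement within a round is bounded, so the whole sequence diverges.

*The start.* Initially $\theta=\gamma^*-\hat\gamma$. We have $\theta^\top\Sigma\theta\ge\|\mathbf v\|^2+c\varepsilon\|\theta\|^2$. In the Gaussian limit, $\sqrt n\|\mathbf v\|$ and $\sqrt{n\varepsilon}\|\theta\|$ are thus bounded in probability, uniformly in $\eta$ and $\varepsilon$.

The vector $\theta^\circ$ with entries $u_j^\circ$ in coordinates $(j,1)$ and zeros elsewhere has $\mathbf v=0$ and $h=\Gamma$. Hence $\theta^{\circ\top}\Sigma\theta^\circ\le C\eta$, and the Cauchy–Schwarz inequality shows that $\sqrt n\,h$ has limiting variance at least $c/\eta$. The limiting probability of $\sqrt n\,h\ge\eta^{-1/4}$ therefore tends to $1/2$ as $\eta\to0$. Also $D\le\|\mathbf v\|+C\eta|h|$. Taking $\eta$ and then $\varepsilon$ small makes (16) hold with limiting probability above $.49$. This proves part (1).

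*Smoothing.* Fix $M'\ge1$ and spread each atom of $Q$ uniformly over a small cube containing it. Splines and $\psi$ are Lipschitz, and $\psi(0)=0$. For small enough cubes the integral in (14) changes by at most $\varepsilon\|\theta\|/M'$, and $\Sigma$ changes arbitrarily little. The argument above then applies until $\|\theta\|$ exceeds $M'$. The new distribution satisfies Condition 2, and $\|\theta\|_{L_2}\ge c\sqrt\varepsilon\|\theta\|$. Taking $M'$ large proves part (2). ∎

### 6.4 Proof of Theorem 4

For equally spaced cubic B-splines away from the boundary, $\int b_sb_{s-i}/\int b_s^2=A_i$, where
$$(A_1,A_2,A_3)=(1191,120,1)/2416.$$
These are ratios of the values of the cardinal B-spline of degree seven at the integers. Direct calculation gives $\kappa_*^2=(1+A_2)^2-(A_1+A_3)^2$.

For a sequence $(u_s)$ put
$$\mathcal D_s=\chi(u_s)+\sum_{i=1}^3A_iu_{s-i},\qquad M_s=\max_{0\le i\le2}|u_{s-i}|.$$
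Call $s$ a *launch* if $u_s\ne0$ and $|u_s|\ge\max(|u_{s-1}|/2,|u_{s-2}|/4)$.

**Lemma 10** *Let $|\kappa|\ne\kappa_*$. There are $T$, $C$ and $\delta_0\in(0,1)$, depending only on $\kappa$, with the following property. Suppose $|\mathcal D_{s'}|\le\delta_0\max_{0\le i\le3}|u_{s'-i}|+\omega$ for $s<s'\le s+T$.*

*(1) If $|\kappa|<\kappa_*$, then $M_{s+T}\le M_s/2+C\omega$.*

*(2) If $|\kappa|>\kappa_*$, $s$ is a launch and $\omega\le\delta_0|u_s|$, then some launch $s'\in(s,s+T]$ has $|u_{s'}|\ge2|u_s|$.*

**Proof** Negating the sequence changes the sign of $\kappa$, so let $\kappa\ge0$. First suppose $\mathcal D\equiv0$, and write $v_s=|u_s|$. Consider the conditions
$$v_s>0,\qquad v_{s-2}\le32v_s,\qquad v_{s-1}\le\begin{cases}4(1+\kappa)v_s,&u_s>0,\\ 4v_s,&u_s<0.\end{cases}\tag{17}$$
They hold at a launch. Suppose they hold at $s$.

- If $u_s<0$, then $\chi(u_{s+1})\ge679v_s/2416\ge v_s/4$.
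- If $u_s>0$, then $-\chi(u_{s+1})\ge(679-480\kappa)v_s/2416\ge(1-\kappa)v_s/4$. When $\kappa\ge.9$, the first of these bounds also gives $v_{s+1}\ge v_s$.

In both cases (17) holds at $s+1$. Thus (17) persists after a launch, and the signs alternate.

From the third index after a launch, with $c_s=1+\kappa\operatorname{sgn}u_s$, we have $c_sv_s=A_1v_{s-1}-A_2v_{s-2}+A_3v_{s-3}$. Put $\beta_s=(A_2+c_s)^{-1/2}$, which has period two, and
$$\Phi_s=\beta_{s+1}\{(A_1+A_3)v_s-A_2v_{s-1}+A_3v_{s-2}\}-\beta_s(A_2v_s-A_3v_{s-1}).$$
Substitution gives
$$\Phi_s-\Phi_{s-1}=\beta_{s+1}v_s\Big\{A_1+A_3-\sqrt{(1+A_2)^2-\kappa^2}\Big\}.\tag{18}$$
The factor in braces has the sign of $\kappa-\kappa_*$.

Next, $v_{s-1}/v_s+\beta_s/\beta_{s+1}\le9$. If $u_s>0$, the two terms are at most $8$ and $1$. If $u_s<0$, they are at most $4$ and $\sqrt{19}$ when $\kappa\le.9$, and at most $1$ and $\sqrt{1+2/A_2}<7$ otherwise. Since $A_1>9A_2$, it follows that $\Phi_s\asymp v_s$. By (18), after a launch $v_s$ grows geometrically if $\kappa>\kappa_*$ and decays geometrically if $\kappa<\kappa_*$. The constants are uniform relative to the size at the launch.

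If none of $s+1,\dots,s+i$ is a launch, induction gives $v_{s+i}\le2^{-i}M_s$. The recursion bounds the next value by $C2^{-i}M_s$. Hence some $T$ gives $M_{s+T}\le M_s/4$ in case (1) and $v_{s+T}\ge4v_s$ in case (2).

Finally, $\chi^{-1}$ is Lipschitz. Over $T$ steps, a perturbed sequence differs from the exact one with the same three initial values by at most $C_T(\delta_0M_s+\omega)$. Take $\delta_0$ small. In case (2) we have $M_s\le4v_s$, and the first $s'>s$ with $v_{s'}\ge2v_s$ is a launch. ∎

**Lemma 11** *Let $|\kappa|>\kappa_*$. Let $\xi\in\mathbb R^L$ be Gaussian, with means bounded by $C$ and covariance eigenvalues in $[c,C]$. Suppose $u_s$ is a function of $\xi_1,\dots,\xi_s$ and $\mathcal D_s=\xi_s$ for $6\le s\le L$. Then $P(\max_{s\le L}|u_s|>\log^2L)\to1$ as $L\to\infty$, uniformly over such distributions.*

**Proof** Choose an integer $\ell\asymp\log\log L$ with $2^{\lfloor\ell/T\rfloor-2}>\log^2L$. Divide $\{6,\dots,L\}$ into windows of length $2\ell+1$, discarding the remainder. Let $B=1/\delta_0$, and call a launch large if $|u_s|\ge B$.

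Call a window *successful* if all its $\xi_s$ lie in $[0,1]$, with one exception. If its first $\ell$ indices contain no large launch, we instead require $\xi_s\in[3B,3B+1]$ at its middle index.

Suppose all values before a successful window are at most $\log^2L$ in absolute value. If its first $\ell$ indices contain no large launch, its $i$th value is at most $\max(B,2^{-i}\log^2L)$ in absolute value for $i\le\ell$. The last three of these are at most $B$. At the middle index we then have $\chi(u_s)\ge2B$, which produces a large launch. In either case a large launch is followed by at least $\ell$ indices with $|\mathcal D_s|\le1$. Repeated use of Lemma 10(2) gives an absolute value above $\log^2L$.

It remains to find a successful window. Write $\xi=\xi'+\sqrt c\,\xi''$, where the two vectors are independent and Gaussian and $\xi''$ is standard. With probability tending to one, $\|\xi'\|^2\le CL$. At least half of the windows then have $\sum_s\xi_s'^2\le C\ell$.

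Given $\xi'$ and the past, $\xi_s$ falls in its required interval with probability at least $c\exp(-C\xi_s'^2)$. Each of these windows is therefore successful with conditional probability at least $e^{-C\ell}\ge(\log L)^{-C}$. The probability that none succeeds is at most $\exp\{-cL\ell^{-1}(\log L)^{-C}\}$, which tends to zero. ∎

**Proof of Theorem 4** Let $\gamma$ be the iterate when a group is reached. Index its coordinates by $s$ and its steps by $u_s$, with $u_s=0$ for $s\le0$. Only the three preceding splines overlap $b_s$. The score at its update is therefore $S_s(\gamma+\sum_{i=1}^3u_{s-i}e_{s-i})$.

For every $\delta>0$, Lemma 9 and Condition 4 give, after adjusting $c_\delta$ and $C_\delta$,
$$\Big|\chi(u_s)+\sum_{i=1}^3A_{si}u_{s-i}+\frac{S_s(\gamma)}{H_{ss}}\Big|\le\delta\max_{0\le i\le3}|u_{s-i}|+C_\delta J\nu,\tag{19}$$
provided $\|\gamma-\gamma^*\|_{\sup}+\max_{s'<s}|u_{s'}|\le c_\delta$. Here $A_{si}=\int b_sb_{s-i}/\int b_s^2$, with terms having $s-i\le0$ omitted. These ratios are bounded, equal $A_i$ for $6\le s\le J-3$, and do not depend on $n$ for fixed $s$ and large $n$.

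*Part (1).* By (7), Lemma 10(1) applies with $\omega=C(\|\gamma-\gamma^*\|_{\sup}+\sigma_n)$. At every index, including those at the boundary, (19) also gives $|u_s|\le C(M_{s-1}+\omega)$. Thus $\max_s|u_s|\le C\omega$. Each group, and by Lemma 9 the intercept, multiplies $\|\gamma-\gamma^*\|_{\sup}+\sigma_n$ by at most a constant. Since $C^{qt}\sigma_n\to0$, the proviso in (19) holds throughout by induction.

*Part (2).* We follow the first group in the first sweep. By (9), the preceding intercept step is a nonrandom quantity of order $\sqrt{J/n}$ plus $o_P(\sqrt{J/n})$. Hence $\|\gamma-\tilde\gamma\|_{\sup}=o_P(\sqrt{J/n})$ for a nonrandom $\tilde\gamma$ with $\|\tilde\gamma-\gamma^*\|_{\sup}=O(\sqrt{J/n})$. Put
$$\tilde u_s=\sqrt{n/J}\,u_s,\qquad \xi_s=-\sqrt{n/J}\,S_s(\tilde\gamma)/H_{ss}.$$
By Lemma 8, the rescaled form of (19) holds with forcing $\xi_s$ and an additive error that is $o_P(1)$ uniformly in $s$.

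The $\xi_s$ have bounded means and are sums of independent terms of size $O(\sqrt{J/n})$. The quantity $\{I(y<\mathbf x^\top\tilde\gamma)-\tau\}^2$ lies between positive constants. For fixed $L$ and large $n$, stability of the basis therefore places the covariance eigenvalues of $(\xi_1,\dots,\xi_L)$ in an interval $[c,C]$ that does not depend on $L$.

By the Lindeberg theorem, every subsequence has a further subsequence along which this vector has a Gaussian limit. Since $\delta$ in (19) is arbitrary, $(\tilde u_s)_{s\le L}$ converges jointly to the solution of the exact recursion driven by that limit.

Fix $\varepsilon>0$. By Lemma 11, tightness of $\tilde u_1,\dots,\tilde u_5$ and Bernstein's inequality, for large $L$ the following hold with probability at least $1-\varepsilon$ for all large $n$:

- the first $s_0$ with $|\tilde u_{s_0}|>\log^2L$ lies in $[6,L]$, and so is a launch;
- $|\xi_s|\le C\log(L+s)$ for all $s\le J$.

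Take $L$ large enough that $C\log\{2L+(i+1)T\}+1\le\delta_02^i\log^2L$ for every $i\ge0$.

Suppose that $\max_s|u_s|\le c_{\delta_0}/2$. Then (19) holds throughout the group. Lemma 10(2) gives launches $s_i\le L+iT$ with $|\tilde u_{s_i}|\ge2^i\log^2L$. Because $J/\log n\to\infty$, we may continue to $i=\lceil\log_2n\rceil$, which contradicts the supposed bound.

Some coefficient of the first group therefore moves by more than $c_{\delta_0}/2$, and it is not changed again in this sweep. Both conclusions follow from (6). ∎

### 6.5 Proof of Theorem 5 and Corollary 6

**Proof** We show by induction over the steps that the active weights vanish, each inactive coefficient is set to zero when visited, and $\|\gamma_A-\hat\gamma\|_{L_2}\le C\varrho_n+o(n^{-1/2})$.

Suppose this has held so far. Condition 5 gives $d/\sqrt n=o(\lambda/J)$. By Lemma 7 there is a nonrandom $\Delta_n=o(\lambda/J)$ such that, on one event of probability tending to one, all iterates so far satisfy
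$$\|\gamma_A-\gamma^*\|_{\sup}+\sup_{\mathbf z}|\mathbf x^\top\gamma^*-g_0|+\|\gamma_N\|_1\le\Delta_n.$$
For $j\le q$, (6) gives $\|\gamma_j-\gamma_j^*\|_1\le CJ\Delta_n<\lambda$. These groups are nonzero and have weight zero. The other groups have norm $o(\lambda)$ and weight at least $\lambda/2$.

Consider an inactive coordinate and the candidate step $u=-\gamma_l$. If $|\epsilon_i|>\Delta_n$, both the old and the new residual have the sign of $\epsilon_i$. Every subgradient of the loss part of (3) at this step is therefore bounded in absolute value by
$$\max_l\Big|\frac1n\sum_ix_{il}\{I(\epsilon_i<0)-\tau\}\Big|+\frac2n\sum_iI(|\epsilon_i|\le\Delta_n).$$
By Hoeffding's and Markov's inequalities this is $O_P\{\sqrt{\log(pJ+1)/n}+\Delta_n\}=o_P(\lambda)$. The update is thus exactly zero.

During the active updates of the first sweep, the inactive coefficients shift each residual by at most $\beta=\|\gamma_N^{(0)}\|_1$. This affects the proof of Lemma 1 only through observations whose unshifted residual, before or after the step, is within $\beta$ of zero. By Lemma 8 their total weight $n^{-1}\sum x_{il}$ is at most $C(\mu_l\beta+\nu)$.

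The right sides of (4) and (9) increase by this order, and the step bound in Lemma 9 increases by $C\beta$. The right side of (11) gains $C\mu_l\beta^2$. Since $\sum_l\mu_l\le q+1$ over the active coordinates, $V\le C(\varrho_n^2+d^3\nu^2)$ throughout the first sweep. Later active updates are those of the oracle iteration, so the proof of Theorem 2 completes the induction and gives the bound.

For Corollary 6, the rescaled step $u'=\chi(u)$ has $|u'|\asymp|u|$. It therefore satisfies Lemma 9 with $\kappa=0$. The proofs of Theorems 2 and 5 use the restriction on $\tau$ only in (11), which now holds at every level. ∎
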